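# Optimal inference for high-dimensional Cox models with unknown design, censoring and baseline hazard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aim of this paper is to determine what can be inferred about the whole coefficient vector of a sparse Cox model when the covariates outnumber the subjects. The baseline hazard, the censoring mechanism and the law of the time-dependent covariates are unknown, apart from tail bounds and a lower bound $\Sigma$ on the information matrix. We show that every decision problem with a bounded and mildly regular loss has asymptotically the same minimax risk as it has for one observation from $\mathcal N(\beta,\Sigma^{-1}/n)$. The reason is that there is a debiased estimator whose law agrees with this Gaussian law on any prescribed family of exponentially many Borel sets. No sparsity of the inverse information is needed. Up to sub-polynomial factors, the result holds for $n^{1/2}$ non-zero coefficients and fails for more.

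## 1 Introduction

For half a century, censored survival times have usually been analysed through the model of Cox (1972), in which a subject with $p$-variate covariate process $Z$ has hazard
$$\lambda_0(t)\exp\{\beta^\top Z(t)\}.\tag{1}$$
The object of interest is $\beta$. The baseline hazard $\lambda_0$, the censoring mechanism and the law of $Z$ are nuisance parameters.

For fixed $p$, the first-order theory is complete. The partial likelihood estimator is asymptotically normal (Andersen and Gill, 1982) and efficient (Begun et al., 1983). Thus questions about $\beta$ reduce to the same questions about a Gaussian mean, and the nuisance parameters matter only through the information matrix.

Our concern is whether this reduction survives when $p\gg n$. Huang et al. (2013) obtained rates for the Lasso. Fang, Ning and Liu (2017), Yu, Bradic and Samworth (2018) and Kong et al. (2018) proved asymptotic normality of low-dimensional projections of debiased estimators, under sparsity conditions on both $\beta$ and the inverse information; see also Fan et al. (2026). The latter condition is hard to interpret, because the information depends on all the nuisance parameters, and Xia, Nan and Li (2021) relaxed it for $p<n$. These results do not identify the smallest confidence region, the most powerful global test or the best variable selector.

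Nor do the general theories answer these questions. The efficiency bounds of Janková and van de Geer (2018) concern one functional at a time. The Gaussian approximations of Chernozhukov, Chetverikov and Kato (2017) concern sets of special shapes. The asymptotic equivalence theorems of Nussbaum (1996), Grama and Nussbaum (1998) and Reiß (2008) do cover all bounded losses, but in their models the law of an observation can be estimated. Here not even the covariance matrix of the covariates can be estimated in operator norm.

Our main result, Theorem 1, shows that the reduction nevertheless holds. Suppose that the parameter set has metric entropy $D$; for $s$-sparse vectors, $D$ is of order $s\log(np)$. Given any $e^D$ Borel subsets of $\mathbb R^p$, there is an estimator that gives each of them its Gaussian probability, uniformly over all nuisance parameters, with error $(D/n^{1/2})^{1/2}$ up to sub-polynomial factors. Together with a converse, this determines minimax risks exactly (Corollary 2).

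The proof has to overcome three difficulties. First, the baseline hazard is arbitrary and follow-up may be unbounded. We handle this by computing partial likelihood scores in small strata. Second, debiasing appears to require the inverse information. We pass to a prior on the whole model and use the posterior mean of the information. This may be far from the truth, but all that matters is that it would change little if $\beta$ were revealed. That follows because the entire sample contains at most $D$ nats of information about a discretised $\beta$. Third, a sum of fewer than $p$ vectors can be far from Gaussian in total variation. We write each stratum score, plus noise, as a sum of two conditionally Gaussian steps. The noise costs almost nothing, because it is supplied by subjects that have already been converted into a Gaussian observation.

Several ingredients are borrowed. The Gaussian representation rests on van Handel's (2025) convex-order form of Talagrand's comparison theorem, and its combination with Caffarelli's theorem follows the approach of Hua, Song and Tudose (2026). Averaging the covariances of such representations is the method of Eldan, Mikulincer and Zhai (2020), and completing a conditional covariance with added noise is a standard device in martingale limit theory. The information argument is a form of pinning (Montanari, 2008), and the passage from local to global statements follows Nussbaum (1996).

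Section 2 describes the construction and Section 3 contains the main theorem and its proof. Section 4 gives converses and shows that the sparsity range cannot be extended. Auxiliary results are in the Appendix.

We end with some notation. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|v\|_\Sigma:=(v^\top\Sigma v)^{1/2}$ and $v^{\otimes2}:=vv^\top$. The sub-exponential and sub-Gaussian Orlicz norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. Total variation distance, relative entropy and mutual information are $d_{\rm TV}$, $\mathrm{KL}$ and $\mathrm{MI}$. The letter $\xi$ denotes an $\mathcal N(0,I)$ vector independent of everything else, and $C$ a universal constant that may change from line to line.

## 2 Methodology

Each subject has a failure time $\tilde T$, a censoring time $U$ and a covariate process $Z$ whose paths are left-continuous with right limits. Given the path of $Z$, the times $\tilde T$ and $U$ are independent and $\tilde T$ has hazard (1). We observe $n$ independent copies of $(T,\delta,Z)$, where $T:=\min(\tilde T,U)<\infty$ and $\delta:=\mathbb 1_{\{\tilde T\le U\}}$. We write $P$ for such a model and $\beta_P$ for its coefficient. Let $N(t):=\delta\mathbb 1_{\{T\le t\}}$, $Y(t):=\mathbb 1_{\{T\ge t\}}$ and $\Lambda_0(t):=\int_0^t\lambda_0$.

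The information matrix is
$$\Sigma_P:=\mathbb E_P\bigl[\delta\{Z(T)-\mu_P(T)\}^{\otimes2}\bigr],\qquad \mu_P(t):=\frac{\mathbb E_P\{Z(t)Y(t)e^{\beta_P^\top Z(t)}\}}{\mathbb E_P\{Y(t)e^{\beta_P^\top Z(t)}\}}.$$
Since $\mu_P(t)=\mathbb E_P\{Z(T)\mid T=t,\delta=1\}$, we have
$$u^\top\Sigma_Pu=\min_g\mathbb E_P\bigl[\delta\{u^\top Z(T)-g(T)\}^2\bigr].\tag{2}$$

A *stratum* is a set of consecutive subjects. For a stratum of size $m$ and $\beta'\in\mathbb R^p$, let $\bar Z(t)$ be the average of its $Z_i(t)$ with weights $w_i(t):=Y_i(t)e^{\beta'^\top Z_i(t)}$, and put
$$S_m(\beta'):=\sum_i\delta_i\{Z_i(T_i)-\bar Z(T_i)\},\qquad \widehat{\mathcal V}_m(\beta'):=\frac1m\sum_i\delta_i\{Z_i(T_i)-\bar Z(T_i)\}^{\otimes2}.$$
These are the partial likelihood score and the information estimator of Yu, Bradic and Samworth (2018), computed within the stratum.

### 2.1 Initial estimator

Let $\mathcal B_0$ be a net of the parameter set with at most $e^D$ points, and let $r>0$ be a radius specified below. We use a median-of-means tournament, in the style of Lugosi and Mendelson (2019). Divide the first half of the sample into strata of size $\lceil n^{1/4}\rceil$, and these into $\lceil16D\rceil$ equal groups, ignoring remainders. Say that $\beta'$ *beats* $\beta''$ if, in more than half of the groups, the sum of $(\beta''-\beta')^\top S_m((\beta'+\beta'')/2)$ is negative. Let $\tilde\beta\in\mathcal B_0$ be a point that beats every point of $\mathcal B_0$ at distance at least $r$ from it, or an arbitrary point of $\mathcal B_0$ if there is none.

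### 2.2 The estimator of the precision matrix

By the minimax theorem, it suffices to construct an estimator for each finitely supported prior on $P$. Given a prior, we multiply each stratum score $S_m(\tilde\beta)$ by the inverse of the current posterior mean of the information matrix. We sum these vectors, add a small amount of Gaussian noise with data-dependent covariance, rescale and add $\tilde\beta$. This is done on each half of the sample in turn, and the two results are averaged.

## 3 Theory

### 3.1 Assumptions and main result

Fix $n\ge3$, $K\ge2$, a positive definite matrix $\Sigma$ and a set $\mathcal B\subseteq\mathbb R^p$. Let $\mathcal P$ be the class of all Cox models with $\beta_P\in\mathcal B$ that satisfy the following conditions.

**(A1)** $\bigl\|\sup_t|u^\top Z(t)|\bigr\|_{\psi_2}\le K\|u\|_\Sigma$ for all $u\in\mathbb R^p$.

**(A2)** $\sup_t|\beta_P^\top Z(t)|\le\log K$ with probability at least $1-n^{-4}$.

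**(A3)** $\Sigma_P\succeq(1-n^{-1/2})\Sigma$.

We also need a condition on the size of $\mathcal B$.

**(A4)** There are $D\ge\log n$ and a set $\mathcal B_0$ of at most $e^D$ points such that every point of $\mathcal B$ is within $1/n$ of $\mathcal B_0$ in the norm $\|\cdot\|_\Sigma$.

Some comments may be helpful. Condition (A1) is the usual sub-Gaussian design condition, and is not implied by boundedness of the individual coordinates. Time-independent Gaussian designs with covariance $O(\Sigma)$ and bounded $\|\beta\|_\Sigma$ satisfy (A1) and (A2) with $K=\exp\{O(\log^{1/2}n)\}=n^{o(1)}$. Condition (A3) is only a lower bound; when $\Sigma$ is a multiple of the identity, it is the usual eigenvalue condition. The set $\{\beta:\|\beta\|_0\le s,\|\beta\|_\Sigma\le b_0\}$ satisfies (A4) with $D=s\log\{np(1+2b_0)\}$. No smoothness of $\lambda_0$ or $Z$ is required, and censoring may depend on the covariates.

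Put $L:=K\log(np)$.

**Theorem 1.** *Assume (A4), and let $\mathcal F$ be any family of at most $e^D$ Borel functions from $\mathbb R^p$ to $[0,1]$. There is a randomised estimator $\hat\beta$ such that*
$$\sup_{P\in\mathcal P}\max_{f\in\mathcal F}\bigl|\mathbb E_Pf(\hat\beta)-\mathbb Ef(\beta_P+n^{-1/2}\Sigma^{-1/2}\xi)\bigr|\le\epsilon_n:=L^C\Bigl(\frac{D}{n^{1/2}}\Bigr)^{1/2}.\tag{3}$$

If $K$ and $\log p$ are $n^{o(1)}$, then $\epsilon_n\to0$ for bounded $s$-sparse vectors whenever $s\le n^{1/2-\eta}$ for some $\eta>0$.

For example, let $A$ be any Borel set with $\mathcal N(0,\Sigma^{-1}/n)$-probability $1-\alpha$, and let $A^+$ be its open $2/n$-enlargement in $\|\cdot\|_\Sigma$. Taking $\mathcal F=\{\mathbb 1_{\beta'+A}:\beta'\in\mathcal B_0\}$ shows that $\hat\beta-A^+$ is a confidence region with coverage at least $1-\alpha-2\epsilon_n$ throughout $\mathcal P$. This includes simultaneous intervals for any family of contrasts, with exactly the Gaussian critical values.

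More generally, consider a loss $\ell(\beta,a)\in[0,1]$ on any action space. Call it *regular* if each $\ell(\beta,\cdot)$, $\beta\in\mathcal B$, is uniformly within $\epsilon_n$ of one of $e^D$ fixed measurable functions. This covers every loss on a parameter set with at most $e^D$ points, every loss that is $n^{3/4}$-Lipschitz in $\beta$ for $\|\cdot\|_\Sigma$, and every loss that depends on a sparse $\beta$ only through its signs. Let $\mathcal R_{\rm Cox}$ be the minimax risk over $\mathcal P$, and $\mathcal R_{\rm Gauss}$ the minimax risk over $\mathcal B$ for one observation from $\mathcal N(\beta,\Sigma^{-1}/n)$.

**Corollary 2.** *Assume (A4), that $\|\beta\|_\Sigma\le b_0\le\log^{1/2}n$ on $\mathcal B$, and that $K\ge\exp\{C(1+b_0)\log^{1/2}n\}$. Then, for every regular loss,*
$$|\mathcal R_{\rm Cox}-\mathcal R_{\rm Gauss}|\le3\epsilon_n.$$

The upper bound follows by applying a near-minimax Gaussian procedure to $\hat\beta$, with $\mathcal F$ consisting of its expected losses under the $e^D$ approximating functions. It does not need the conditions on $b_0$ and $K$. The lower bound follows from Proposition 7 below. Thus sharp Gaussian results for bounded losses, such as detection boundaries and support recovery thresholds, hold in this sparsity range for the Cox model with the same constants.

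Theorem 1 is an information-theoretic statement. The estimator depends on $(\mathcal B,\Sigma,K,\mathcal F)$, and we do not provide an efficient algorithm for it. We have not optimised the power of $L$.

### 3.2 Proof of Theorem 1

The proof has three steps: to analyse the stratum statistics and the initial estimator; to bound the drift caused by not knowing the information; and to show that what remains is Gaussian in total variation.

A linear change of covariates reduces to $\Sigma=I$. We write $x\lesssim y$ for $x\le L^Cy$. Let $r:=L^{C_1}(D/n)^{1/2}$, where $C_1$ is a large universal constant. Since (3) is trivial when $\epsilon_n\ge1$, we may assume that
$$n^{-1/2}\le r\le L^{-C_0}n^{-1/4},\tag{4}$$
with the universal constant $C_0$ as large as we wish. In particular, $n^{1/4}$ exceeds every power of $L$ that appears below. We must obtain an error $\lesssim n^{1/4}r$.

#### 3.2.1 The strata and the initial estimator

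**Lemma 3.** *Assume (4). Let $P$ satisfy (A1)–(A3), and suppose that $h:=\beta_P-\beta'$ has $\|h\|\le2r$. There are a law $P^*$ for one subject, with $d_{\rm TV}(P,P^*)\le3n^{-4}$, and a matrix $H$, with $(1-n^{-1/4})I\preceq H\preceq L^CI$, such that under $P^*$, for all $m\le6n^{1/2}$ and unit vectors $u$, the statistics evaluated at $\beta'$ satisfy:*

*(i) $\|\mathbb ES_m-mHh\|\lesssim m^{1/2}r$;*

*(ii) $\mathrm{Cov}(S_m)\preceq mH+L^Cm^{1/2}I$ and $\|u^\top S_m\|_{\psi_2}\lesssim m^{1/2}$;*

*(iii) $\|u^\top(\widehat{\mathcal V}_m-H)u\|_{\psi_1}\lesssim m^{-1/2}$.*

*Proof.* **Truncation.** Censor a subject at time zero if the bound in (A2) fails or if $\sup_t|h^\top Z(t)|>1$. This has probability at most $2n^{-4}$. For the resulting law, let $t_*:=\inf\{t:\mathbb P(T>t)\le n^{-4}\}$, and censor again at $t_*$. This defines $P^*$. Since $P^*(T\ge t_*)\ge n^{-4}$, we have $\Lambda_0(t_*)\le4K\log n$.

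Let $Q$ be the Cox model obtained from $P^*$ by changing the coefficient to $\beta'$, and put $H:=\Sigma_Q$. The weights of subjects at risk at positive times lie in $[(eK)^{-1},eK]$, so $-\log Q(T\ge t_*)\lesssim1$. Hence, for $t\le t_*$, the variable $\sup_{t'}|u^\top Z(t')|$ has $\psi_2$-norm $\lesssim1$ under $Q(\cdot\mid T\ge t)$. In particular, $\|\mu_Q(t)\|\lesssim1$ and $\|H\|\lesssim1$. Set $\mu_Q:=0$ after $t_*$.

**Bounds under $Q$.** Let $dM_i:=dN_i-w_i\,d\Lambda_0$, $g_i:=u^\top(Z_i-\mu_Q)$ and $\bar g:=u^\top(\bar Z-\mu_Q)$. Then
$$u^\top S_m=\sum_iu^\top V_i-\Xi,\qquad V_i:=\int(Z_i-\mu_Q)\,dM_i,\qquad\Xi:=\sum_i\int\bar g\,dM_i.$$
The $V_i$ are independent and centred, with covariance $H$ and $\|u^\top V_i\|_{\psi_2}\lesssim1$. Also $\mathbb E_Q\Xi=0$.

Let $k(t)$ be the size of the risk set. Given the risk set at $t$, its terms $w_j(t)g_j(t)$ are independent and centred, with $\psi_2$-norm $\lesssim1$. Therefore $\|k(t)\bar g(t)^2\|_{\psi_1}\lesssim1$. Conditioning on subject $i$ and treating its own term separately gives the same bound for $\delta_ik(T_i)\bar g(T_i)^2$. Distinct failures have distinct risk set sizes, so
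$$\Psi:=\sum_i\int\bar g^2\,(dN_i+w_i\,d\Lambda_0)\le(1+\log m)\max_i\delta_ik(T_i)\bar g(T_i)^2+eK\int_0^{t_*}k\bar g^2\,d\Lambda_0.$$
Thus $\|\Psi\|_{\psi_1}\lesssim1$. The Burkholder–Davis–Gundy inequality gives $\mathbb E_Q\Xi^4\lesssim1$. Cauchy–Schwarz gives $\Xi^2\lesssim m\Psi$, so $\|u^\top S_m\|_{\psi_2}\lesssim m^{1/2}$. Moreover,
$$\Bigl|m\,u^\top\widehat{\mathcal V}_mu-\sum_i\delta_ig_i(T_i)^2\Bigr|\le2\Bigl\{\Psi\sum_i\delta_ig_i(T_i)^2\Bigr\}^{1/2}+\Psi,$$
which, with Bernstein's inequality, proves (iii) under $Q$.

**Change of measure.** The likelihood ratio $\mathcal L:=dP^*/dQ$ satisfies
$$\log\mathcal L=\int h^\top Z\,dM-\int(e^{h^\top Z}-1-h^\top Z)\,w\,d\Lambda_0.$$
With $F:=\sup_t|h^\top Z(t)|$, we have $|\log\mathcal L|\lesssim F$, and the second integral is $\lesssim F^2$. By (A1) and (4), $\mathcal L-1-\int h^\top Z\,dM$ has $L^2(Q)$-norm $\lesssim r^2$. Therefore
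$$\chi^2(P^*\|Q)\lesssim r^2,\qquad\|\mathbb E_{P^*}V_1-Hh\|\lesssim r^2,\qquad|\mathbb E_{P^*}(u^\top V_1)^2-u^\top Hu|\lesssim r.$$
The $\chi^2$-divergence for $m$ subjects is at most $L^Cmr^2\le1$. By Cauchy–Schwarz, the Orlicz bounds persist under $P^*$, while $|\mathbb E_{P^*}\Xi|\lesssim m^{1/2}r$ and $\mathbb E_{P^*}\Xi^2\lesssim1$. Since $mr^2\le1$, this proves (i)–(iii).

Finally, $\phi:=\delta\{u^\top Z(T)-u^\top\mu_Q(T)\}^2$ has second moment $\lesssim1$ under $P$, $P^*$ and $Q$. By (A3), (2) and Cauchy–Schwarz,
$$1-n^{-1/2}\le\mathbb E_P\phi\le\mathbb E_Q\phi+L^C(n^{-2}+r)=u^\top Hu+L^C(n^{-2}+r),$$
which gives the lower bound on $H$. ∎

**Lemma 4.** *Let $P\in\mathcal P$ and let $\beta_*\in\mathcal B_0$ be within $1/n$ of $\beta_P$. Then $\mathbb P_P(\|\tilde\beta-\beta_*\|\ge r)\le1/n$.*

*Proof.* Let $\beta''\in\mathcal B_0$ be at distance at least $r$ from $\beta_*$, in the direction of the unit vector $u$. By concavity of the log-partial likelihood, $u^\top S_m$ at the midpoint is at most $u^\top S_m(\beta_*+ru/2)$. By Lemma 3, under the corresponding $P^*$ the latter has mean at most $-mr/4$ and variance $\lesssim m$.

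Each group has at least $n/(CD)$ subjects. By Chebyshev's inequality, its sum is non-negative with $P$-probability at most $L^CD/(nr^2)+3n^{-3}\le1/4$, provided $C_1$ is large. By Hoeffding's inequality, $\beta_*$ fails to beat $\beta''$ with probability at most $e^{-2D}$. Thus, with probability at least $1-e^{-D}$, it beats all such points, none of which can then be selected. ∎

From now on, round each $S_m$ and $\widehat{\mathcal V}_m$ to a lattice, with error at most $1/n$ in norm and preserving symmetry. The conclusions of Lemma 3 are unaffected. The *summary* of a run of consecutive subjects is the list of these rounded statistics, for all strata in the run and all $\beta'\in\mathcal B_0$. It takes countably many values. Our estimator will use the data only through $\tilde\beta$ and the summary of the sample.

#### 3.2.2 The remainder term

Fix $\beta'\in\mathcal B_0$. A *local prior* is a finitely supported law of a pair $(J,P)$, with $P\in\mathcal P$, in which the label $J$ takes at most $e^{3D}$ values and determines a point $\beta_J\in\mathcal B_0$ such that
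$$\|\beta_P-\beta_J\|\le1/n,\qquad\|h_J\|\le r,\quad\text{where }h_J:=\beta_J-\beta'.$$
The number of models $P$ is unrestricted. In this subsection and the next, we fix a local prior and let the subjects be independent with law $P^*$ given $(J,P)$. We write $H_P$ for the matrix in Lemma 3, and note that part (i) remains true with $h_J$ in place of $h$.

Let $c_0$ be the constant in Lemma 10. Choose $1\le c\lesssim1$ so that every unit projection of $2(S_m-\mathbb E_{P^*}S_m)$ has $\psi_2$-norm at most $c_0cm^{1/2}$.

Suppose that we have a batch of $q$ subjects and a vector $W$ which, given $J$, is independent of $P$ and the batch, with
$$W\mid J\sim\mathcal N(\theta h_J,\rho I),\qquad n^{3/4}\le\rho\le n,\quad0\le\theta\le\rho,\quad q\le\rho/(4c^2).\tag{5}$$
By sufficiency of a Gaussian sum, we can randomise without knowing $J$ to write $W=W_1+\dots+W_q+W_*$, with terms that are independent given $J$. Here $W_i\sim\mathcal N(2c^2\theta h_J/\rho,2c^2I)$, and $W_*$ has covariance $(\rho-2c^2q)I\succeq\rho I/2$. Let $\mathcal H_i$ be generated by the summary of the first $i$ subjects of the batch and by $W_1,\dots,W_i$.

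Given boundaries $i_0<\dots<i_B$, let stratum $b$ be $(i_{b-1},i_b]$, with size $m_b$ and score $S^{(b)}$ at $\beta'$. Let $\bar H_b$ be $\mathbb E(H_P\mid\mathcal H_{i_{b-1}})$, rounded in the same way as above. Define
$$A_b:=\bar H_b^{-1}S^{(b)}+\sum_{i_{b-1}<i\le i_b}W_i,\qquad d_b:=\mathbb E(A_b\mid J,\mathcal H_{i_{b-1}})-\gamma m_bh_J,$$
where $\gamma:=1+2c^2\theta/\rho$. The next lemma takes the place of a sparsity condition on the inverse information.

**Lemma 5.** *Let $l:=\lceil\rho/n^{1/2}\rceil$ and suppose that $q>4l$. There are deterministic boundaries in $[1,q]$ with $B\le n^{1/2}$, $l\le m_b\le3l$ and $i_B-i_0\ge q-4l$, such that*
$$\sum_{b=1}^B\mathbb E\|d_b\|\lesssim(nl)^{1/2}r.$$

*Proof.* Let $\iota_i:=\mathrm{MI}(J;\mathcal H_i\mid\mathcal H_{i-1})$ for $i\le q$, and $\iota_i:=0$ for $i>q$. By the chain rule,
$$\sum_i\iota_i\le3D\le nr^2.\tag{6}$$
With $k$ ranging over the powers of two in $[2,l]$, put $\omega(i):=\sum_kk^{-1}(\iota_{i+1}+\dots+\iota_{i+k})$. Then $\sum_i\omega(i)\lesssim nr^2$. Let $i_b$ minimise $\omega$ over $(2bl,(2b+1)l]$, for each $b\ge0$ with $(2b+1)l\le q$. These boundaries have the stated sizes, and
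$$\sum_bl\,\omega(i_b)\lesssim nr^2.\tag{7}$$

Fix $b$, and write $\mathcal H:=\mathcal H_{i_{b-1}}$ and $\omega:=\omega(i_{b-1})$. Compute $\widehat{\mathcal V}_k$ from the first $k$ subjects of the stratum, noting that $\widehat{\mathcal V}_1=0$. Let $\kappa^{(k)}$ be the relative entropy of the law of their summary given $(J,\mathcal H)$ with respect to its law given $\mathcal H$. Then $\mathbb E\kappa^{(k)}\le k\omega$.

By Lemma 3(iii), $u^\top(\widehat{\mathcal V}_k-\widehat{\mathcal V}_{k/2})u$ has $\psi_1$-norm $\lesssim k^{-1/2}$ under every $P^*$, and hence under every mixture. For the largest $k$, also $\mathbb E_{P^*}|u^\top(\widehat{\mathcal V}_k-H_P)u|\lesssim l^{-1/2}$. Telescoping, applying Lemma 11 to each difference and taking the supremum over unit $u$, we obtain
$$\|\mathbb E(H_P\mid J,\mathcal H)-\bar H_b\|\lesssim l^{-1/2}+\sum_kk^{-1/2}\bigl\{(\kappa^{(k)})^{1/2}+\kappa^{(k)}\bigr\}.$$
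The right side has expectation $\lesssim l^{-1/2}(1+l\omega)$. By Lemma 3(i),
$$\|d_b\|\lesssim l^{1/2}r+lr\,\|\mathbb E(H_P\mid J,\mathcal H)-\bar H_b\|,$$
so $\mathbb E\|d_b\|\lesssim l^{1/2}r(1+l\omega)$. Now sum over $b$, using (7) and $nr^2\le n^{1/2}$. ∎

#### 3.2.3 The dominant term

We now show that a Gaussian observation can absorb a batch of subjects with almost no loss.

**Proposition 6.** *Assume (5), and let $\tau:=L^{C_2}n^{3/4}$ for a large universal $C_2$. Put $\theta':=(\theta+q-\tau)_+$ and $\rho':=\rho+q+\tau$. There is a randomised function $W'$ of $W$ and the summary of the batch such that*
$$\mathbb E\,d_{\rm TV}\bigl(\mathrm{Law}(W'\mid J),\,\mathcal N(\theta'h_J,\rho'I)\bigr)\lesssim n^{1/4}r.$$

*Proof.* It is enough to attain $\mathcal N(\theta''h_J,\rho'I)$ for some known $\theta''\ge\theta'$, since we can then scale down and add noise. If $q\le4l$, we simply add noise to $W$. Otherwise, take the strata of Lemma 5.

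**Construction.** We attach auxiliary variables to the strata in turn. Let $\mathcal G_b$ be generated by $\mathcal H_{i_b}$ and the auxiliary variables of the first $b$ strata. Put $v_b:=c^2m_b$.

Given $(J,P,\mathcal G_{b-1})$, the vector $A_b$ is the sum of its mean $\alpha$, which has norm $\lesssim m_br$, a centred sub-Gaussian vector, and an independent $\mathcal N(0,2v_bI)$ vector. By Lemma 10 and the choice of $c$, it has the law of
$$\alpha+G+\Gamma^{1/2}\zeta,\qquad G\sim\mathcal N(0,v_bI),\quad v_bI\preceq\Gamma\preceq2v_bI,\tag{8}$$
where $\zeta\sim\mathcal N(0,I)$ is independent of $(G,\Gamma)$. Because of the rounding, only countably many such representations have to be chosen.

Let $\nu_b$ be the law of $(\alpha,G,\Gamma,\zeta)$ obtained by averaging over $(J,P)$ given $\mathcal G_{b-1}$. Under $\nu_b$, the vector $G$ is independent of $\alpha$, and $\zeta$ is independent of $(\alpha,G,\Gamma)$. Having observed $A_b$, draw $(\alpha_b,G_b,\Gamma_b,\zeta_b)$ from $\nu_b$, conditioned on the sum in (8) being $A_b$.

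This draw uses only observed quantities, so it does not alter the posterior of $(J,P)$. Its law given $\mathcal G_{b-1}$ is $\nu_b$. Let $\kappa_b$ be the relative entropy of its law given $(J,\mathcal G_{b-1})$ with respect to $\nu_b$. By data processing and (6),
$$\sum_b\mathbb E\kappa_b\le nr^2.\tag{9}$$

Put $\Delta_b:=v_bI+\Gamma_b$. Its conditional mean is the posterior average of the covariance of $A_b$ given $(J,P,\mathcal G_{b-1})$. By Lemma 3(ii), the lower bound on $H_P$ and the inequality $m_bn^{-1/4}\le3m_b^{1/2}$,
$$\mathbb E(\Delta_b\mid\mathcal G_{b-1})\preceq2v_bI+m_b\bar H_b^{-1}+L^Cm_b^{1/2}I\preceq\{(2c^2+1)m_b+L^Cm_b^{1/2}\}I.$$
There are at most $n^{1/2}$ strata, and $\|\Delta_b\|\lesssim n^{1/2}$. By the matrix Azuma inequality (14), if $C_2$ is large, the decreasing events
$$\Omega_b:=\Bigl\{\sum_{a\le b}\Delta_a\preceq\{(2c^2+1)q+\tau\}I\Bigr\}$$
satisfy $\mathbb P(\Omega_B^c)\le1/n$. On $\Omega_B$ define
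$$W':=\sum_bA_b+W_*+\Bigl[\{(2c^2+1)q+\tau\}I-\sum_b\Delta_b\Bigr]^{1/2}\xi,$$
and put $W':=0$ otherwise. Let $\theta'':=\theta+q-\gamma(q-i_B+i_0)$, so that $\theta''h_J=\sum_b\gamma m_bh_J+\mathbb E(W_*\mid J)$. Since $4\gamma l\le\tau$ and $\theta''\ge0$, we have $\theta''\ge\theta'$.

**Comparison with the Gaussian.** Let $f:\mathbb R^p\to[0,1]$ be Borel and allowed to depend on $J$. Put $f_R(x):=\mathbb Ef(x+R^{1/2}\xi)$, and
$$y_b:=A_b-\gamma m_bh_J,\quad x_b:=\sum_{a\le b}y_a,\quad R_b:=\rho'I-\sum_{a\le b}\Delta_a,\quad\Phi_b:=f_{R_b}(x_b).$$
On $\Omega_{b-1}$ we have $R_{b-1}\succeq\rho I/2$, and $3v_b\le\rho/4$ by (4), so $\Phi_b$ is well defined. Note that $\Phi_0$ is the integral of $f$ under $\mathcal N(0,\rho'I)$. On $\Omega_B$, we have $\Phi_B=\mathbb E\{f(W'-\theta''h_J)\mid J,\mathcal G_B\}$. Hence
$$|\mathbb Ef(W'-\theta''h_J)-\mathbb E\Phi_0|\le\sum_b\bigl|\mathbb E\{(\Phi_b-\Phi_{b-1})\mathbb 1_{\Omega_{b-1}}\}\bigr|+\frac2n.\tag{10}$$

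Fix the values of $J$ and of the variables in $\mathcal G_{b-1}$, within $\Omega_{b-1}$. Consider
$$F_b:=\Phi_b-\Phi_{b-1}-\nabla f_{R_{b-1}}(x_{b-1})^\top y_b$$
as a function of $(\alpha_b,G_b,\Gamma_b,\zeta_b)$. By Lemma 12, under $\nu_b$ its mean is $\lesssim l^2r^2/\rho$ in absolute value, and its $\psi_1$-norm is $\lesssim l/\rho$. Lemma 11 transfers the bound on the mean to the law given $(J,\mathcal G_{b-1})$. Under that law, $y_b$ has mean $d_b$. Therefore
$$|\mathbb E(\Phi_b-\Phi_{b-1}\mid J,\mathcal G_{b-1})|\lesssim\frac{\|d_b\|}{\rho^{1/2}}+\frac l\rho\bigl(lr^2+\kappa_b^{1/2}+\kappa_b\bigr).$$
Since $l/\rho\le2n^{-1/2}$, Lemma 5, (9) and Cauchy–Schwarz show that (10) is
$$\lesssim n^{1/4}r+n^{-1/2}\bigl\{nr^2+(n^{1/2}\cdot nr^2)^{1/2}\bigr\}\lesssim n^{1/4}r.$$
Taking the supremum over $f$ completes the proof. ∎

#### 3.2.4 Completion of the proof

*Proof of Theorem 1.* **Local priors.** Take a local prior and $\lfloor n/2\rfloor$ subjects. Replacing each $P$ by $P^*$ costs at most $3n^{-3}$ in total variation. Start with a simulated $W\sim\mathcal N(0,n^{3/4}I)$, so that $\theta=0$.

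Repeatedly apply Proposition 6 to the last $\lfloor\rho/(4c^2)\rfloor$ unprocessed subjects, or to all of them if fewer remain. Apply it conditionally on the summary of the other unprocessed subjects. This is legitimate because the posterior is again a local prior. At a cost $\lesssim n^{1/4}r$, we may then replace $W'$ by an exactly Gaussian vector that is independent of $P$ and of the remaining subjects given $J$. Indeed, this replacement changes the joint law of $J$, $W'$ and the remaining summary by at most that amount, and the law of $J$ and the final output depends only on this joint law.

Each full batch multiplies $\rho$ by at least $1+1/(4c^2)$, so the number of batches is $\lesssim1$. At the end, $\theta$ and $\rho$ are both within $L^Cn^{3/4}$ of $n/2$, and (5) holds throughout by (4). The vector $\beta'+\{2/(n\rho)\}^{1/2}W$ then has covariance $2I/n$ and mean within $L^Cn^{-1/4}r$ of $\beta_J$. We have therefore constructed a statistic $X$ with
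$$\mathbb E\,d_{\rm TV}\bigl(\mathrm{Law}(X\mid J),\,\mathcal N(\beta_J,2I/n)\bigr)\lesssim n^{1/4}r.\tag{11}$$

**General priors.** Enlarge $\mathcal F$ so that it is closed under $f\mapsto1-f$, and take any finitely supported prior on $(P,f)\in\mathcal P\times\mathcal F$. Let $J$ consist of $f$ and a point $\beta_J\in\mathcal B_0$ within $1/n$ of $\beta_P$. It takes at most $e^{3D}$ values.

Condition on $\tilde\beta$ and on the summary of the first half of the sample. Restricted to $\|\beta_J-\tilde\beta\|\le r$, the posterior is a local prior with $\beta'=\tilde\beta$. By Lemma 4, the restriction removes mass at most $1/n$ on average. Apply (11) to the second half to obtain $X^{(2)}$. At a cost $\lesssim n^{1/4}r$, we may suppose that, given $J$, it is exactly $\mathcal N(\beta_J,2I/n)$ and independent of $P$ and the first half.

The point of $\mathcal B_0$ nearest to $X^{(2)}$ is farther than $r$ from $\beta_J$ with probability at most $e^{D-nr^2/16}\le1/n$. Using this point as $\beta'$, apply (11) to the first half, conditionally on $X^{(2)}$, to obtain $X^{(1)}$. For measurability, first approximate the posterior within $1/n$ by one of finitely many local priors.

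The average $\hat\beta:=(X^{(1)}+X^{(2)})/2$ satisfies (11) with $I/n$ in place of $2I/n$. Since $f$ is determined by $J$ and $\|\beta_P-\beta_J\|\le1/n$, the prior average of
$$\mathbb E_Pf(\hat\beta)-\mathbb Ef(\beta_P+n^{-1/2}\xi)\tag{12}$$
is $\lesssim n^{1/4}r$.

**Removing the prior.** Partition $\mathbb R^p$ into finitely many Borel sets on each of which every $f\in\mathcal F$ varies by at most $1/n$, and restrict the estimator to one point from each set. Randomised rules from our countable data space to this finite set form a convex set that is compact in the product topology. On it, (12) is continuous and affine for each $(P,f)$. By the minimax theorem (Sion, 1958), the minimum over rules of the supremum of (12) equals the supremum over finitely supported priors of its minimal average. Thus a single rule makes (12) $\lesssim n^{1/4}r$ for all $(P,f)$. Closure under $f\mapsto1-f$ gives (3). ∎

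## 4 Optimality

### 4.1 Converses

The first converse gives the lower bound in Corollary 2, because it turns any Cox procedure into a Gaussian one.

**Proposition 7.** *Under the conditions of Corollary 2 and for $n\ge C$, there are models $P_\beta\in\mathcal P$, $\beta\in\mathcal B$, with coefficient $\beta$, and a single Markov kernel that maps $\mathcal N(\beta,\Sigma^{-1}/n)$ to within $1/n$ of $P_\beta^n$ in total variation.*

*Proof.* Let $\Sigma=I$, $U=3\log n$ and $\lambda_0=e^{-\|\beta\|^2/2}$. Divide $[0,U]$ into $n^8$ equal intervals, on which $Z$ takes independent $\mathcal N(0,I)$ values, and put $Z=0$ afterwards. Gaussian maximal inequalities give (A1) and (A2).

Write $g(t):=e^{\beta^\top Z(t)-\|\beta\|^2/2}$. Given $Z$, failure at $t$ has density $g(t)e^{-\int_0^tg}$. Let $P'_\beta$ be the law obtained by replacing $\int_0^tg$ by $t$, here and in the probability of censoring. Under $P'_\beta$, the failure time is standard exponential. The covariate on the interval of an observed failure is $\mathcal N(\beta,I)$, and all the others are $\mathcal N(0,I)$. By sufficiency of the sample mean, a sample of size $n$ from $P'_\beta$ can be generated from $\mathcal N(\beta,I/n)$.

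Since $\mathbb Eg(t)^2\le n$ and $\mathrm{Var}(\int_0^tg)\le U^2n^{-7}$, Cauchy–Schwarz gives
$$d_{\rm TV}(P_\beta,P'_\beta)\le U(U+1)n^{-3}\le n^{-2}.$$
To check (A3), truncate the square in (2) at $n$ and change the law to $P'_\beta$. Since $\mathbb E\min\{(\xi_1+x)^2,n\}$ is smallest at $x=0$, for unit $u$ we get
$$u^\top\Sigma_{P_\beta}u\ge(1-n^{-3})\,\mathbb E\min(\xi_1^2,n)-n^{-1}\ge1-n^{-1/2}.\qquad∎$$

That construction uses rapidly varying covariates. The next result shows that the Gaussian bound also holds locally at every model, including those with time-independent covariates, even if the design and censoring laws are known.

**Proposition 8.** *Let $P$ satisfy (A1)–(A3) and let $r\ge n^{-1/2}$. For $\|\beta-\beta_P\|_\Sigma\le r$, there are Cox models $P_\beta$ with coefficient $\beta$ and the same law of $(Z,U)$ as $P$, and a single Markov kernel that maps $\mathcal N(\beta,\Sigma_P^{-1}/n)$ to within $L^Cn^{1/4}r$ of $P_\beta^n$.*

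*Proof.* We may assume $\Sigma=I$ and (4). Use the notation of Lemma 3 with $\beta'=\beta_P$, so that $Q=P^*$ and, by (2), $H\preceq\Sigma_P$. For $h:=\beta-\beta_P$, obtain $P_\beta$ by multiplying the hazard by $e^g$, where $g:=h^\top(Z-\mu_Q)$. After truncation, the likelihood ratio is at most $\exp(L^C\sup|g|)$. By Cauchy–Schwarz, truncation changes $P_\beta$ by $O(n^{-2})$, so we work with the truncated models. Their $\chi^2$-divergences from $Q$ are $\lesssim r^2$.

For $m\le n^{1/2}$, we first couple $\sum_{i\le m}V_i$ with $G\sim\mathcal N(0,mH)$ so that unit projections of the difference have $L^4$-norm $\lesssim1$. By Lemma 10, for a suitable $1\le c\lesssim1$, a sum of $k$ of the $V_i$ plus independent $\mathcal N(0,2c^2kI)$ noise has the law of $c\{\sum G_i+(\sum\Gamma_i)^{1/2}\xi\}$. Replacing $\sum\Gamma_i$ by its mean gives a Gaussian vector with the same covariance. The error is $\lesssim1$, by (14) and the inequality $\|A^{1/2}-B^{1/2}\|\le\|A-B\|/(2k^{1/2})$ for $A,B\succeq kI$.

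Replace the first $\lceil8c^2\rceil$ summands by Gaussian ones arbitrarily. Once $j$ summands have been replaced, their sum contains an independent $\mathcal N(0,jI/2)$ component, which lets us replace $\lfloor j/(4c^2)\rfloor$ more. Gluing these $\lesssim1$ couplings gives the claim.

The log-likelihood ratio of $m$ subjects is
$$A:=h^\top\sum_iV_i-\sum_i\int(e^{g_i}-1-g_i)\,w_i\,d\Lambda_0,$$
where now $g_i:=h^\top(Z_i-\mu_Q)$. Each integral has mean $h^\top Hh/2+O(L^Cr^3)$ and $L^4$-norm $\lesssim r^2$. Hence $A$ is within $L^Cr$ in $L^4$ of the Gaussian log-likelihood ratio $A':=h^\top G-mh^\top Hh/2$. Since $\mathbb Ee^{2A}$ and $\mathbb Ee^{2A'}$ are at most $2$, we have $\mathbb E(e^{A/2}-e^{A'/2})^2\lesssim r^2$.

The conditional law of the $m$ subjects given $G$ therefore maps $\mathcal N(mHh,mH)$ to within squared Hellinger distance $\lesssim r^2$ of the target. Split the sample into $O(n^{1/2})$ such blocks and add these errors. The Gaussian inputs for all blocks can be generated from $\mathcal N(h,\Sigma_P^{-1}/n)$, because $H\preceq\Sigma_P$. ∎

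### 4.2 The sparsity threshold

Finally, we adapt a construction of Cai and Guo (2017) from the linear model.

**Proposition 9.** *Let $\Sigma=I/2$, let $K$ be at least a large universal constant, and let $\mathcal B=\{\beta:\|\beta\|_0\le s,\|\beta\|\le1\}$. Suppose that $s\ge2$, $p\ge s^3$ and $s\log p/n^{1/2}\to\infty$. For the single function $f(y)=\mathbb 1_{\{y_1>0\}}$ and any sequence of estimators, the left side of (3) has limit inferior at least $1/2$.*

*Proof.* Put $k:=s-1$ and $a^2:=\min(c_1k\log p/n,\,n^{-1/3})$ for a small constant $c_1$. Let $v\in\mathbb R^{p-1}$ have entries $k^{-1/2}$ on a uniformly random set of size $k$, and zeros elsewhere. Take $\lambda_0=1$, $U=1$ and time-independent covariates with
$$Z_{-1}\sim\mathcal N(0,I),\qquad Z_1=\pm a\,v^\top Z_{-1}+(1-a^2)^{1/2}\xi_1,\qquad\beta=(\mp a^2,\,av).$$
Up to rotation, only two coordinates are involved. Hence $\Sigma_P\to(1-e^{-1})I$ in operator norm, and these models lie in $\mathcal P$ for large $n$.

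The variable $\beta^\top Z$ is independent of $Z_1$, and its law depends on neither $v$ nor the sign. Let $Q$ give $(T,\delta)$ their common marginal law, independently of $Z\sim\mathcal N(0,I)$. For a fixed sign, the likelihood ratio $\mathcal L_v$ with respect to $Q$ is a fixed function of $(Z_1,T,\delta,v^\top Z_{-1})$, with conditional mean one given $(Z_1,T,\delta)$. It is the product of a Gaussian density ratio and a survival density ratio, each $1+O(a)$ in $L^4(Q)$. Thus $\mathbb E_Q(\mathcal L_v-1)^2\le Ca^2$.

A Hermite expansion in the last argument gives $\mathbb E_Q\mathcal L_v\mathcal L_{v'}\le1+Ca^2v^\top v'$. The overlap of two independent supports is hypergeometric, so is dominated in convex order by a binomial. For small $c_1$, the $\chi^2$-divergence of the $n$-sample mixture from $Q^n$ is therefore at most
$$\Bigl(1+\frac k{p-1}e^{Cna^2/k}\Bigr)^k-1\le\exp(2p^{-1/12})-1\to0.$$
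The two signs are thus asymptotically indistinguishable. But $n^{1/2}a^2\to\infty$, so the Gaussian expectations of $f$ tend to zero and one. ∎

## Appendix

We use three results from the literature.

First, van Handel (2025) proved that there is a universal $c'>0$ such that, if $X$ is centred and $\|u^\top X\|_{\psi_2}\le c'$ for all unit $u$, then
$$\mathbb E\phi(X)\le\mathbb E\phi(\xi)\quad\text{for every convex }\phi.\tag{13}$$

Second, a probability measure with a log-concave density relative to $\mathcal N(0,I)$ is the image of $\mathcal N(0,I)$ under a 1-Lipschitz map (Caffarelli, 2000).

Third, if $E_1,\dots,E_B$ are symmetric $p\times p$ martingale differences with $\|E_b\|\le a$, then (Tropp, 2012)
$$\mathbb P\Bigl(\Bigl\|\sum_bE_b\Bigr\|\ge x\Bigr)\le2p\,e^{-x^2/(8Ba^2)}.\tag{14}$$

**Lemma 10.** *Let $c_0:=c'/2$. If $X$ is centred and $\|u^\top X\|_{\psi_2}\le c_0$ for all unit $u$, then $X+2^{1/2}\xi$ has the law of $G+\Gamma^{1/2}\zeta$, where $G\sim\mathcal N(0,I)$, $I\preceq\Gamma\preceq2I$, and $\zeta\sim\mathcal N(0,I)$ is independent of $(G,\Gamma)$.*

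*Proof.* Conditional expectations of $X$ on finite partitions satisfy the hypothesis, and the possible laws of $(G,\Gamma)$ are tight. We may therefore assume that $X$ takes finitely many values $x_j$, with probabilities $\pi_j>0$. Consider
$$\Phi(a,v):=\mathbb E\log\sum_j\pi_je^{a_j+v_j^\top\xi}-\sum_j\pi_j(a_j+v_j^\top x_j).$$
This is invariant under common shifts of the $a_j$ or of the $v_j$, so impose $\sum\pi_ja_j=0$ and $\sum\pi_jv_j=0$.

Let $\phi(z):=\max_j(a_j+v_j^\top z)\ge0$. By (13), $2\sum\pi_jv_j^\top x_j\le\mathbb E\phi(2X)\le\mathbb E\phi(\xi)$. Hence $\Phi\ge\mathbb E\phi(\xi)/2+\log\min_j\pi_j$. The expectation is positively homogeneous in $(a,v)$ and vanishes only at zero, so $\Phi$ attains its minimum.

At the minimum, the log-concave functions
$$e_j(z):=e^{a_j+v_j^\top z}\Big/\sum_k\pi_ke^{a_k+v_k^\top z}$$
satisfy $\mathbb Ee_j(\xi)=1$, $\mathbb E\{\xi e_j(\xi)\}=x_j$ and $\sum\pi_je_j=1$. Given $X=x_j$, let $G$ have density $e_j$ relative to $\mathcal N(0,I)$. Then $G\sim\mathcal N(0,I)$ and $\mathbb E(G\mid X)=X$.

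By Caffarelli's theorem and the Clark–Ocone formula, we can realise $G=X+\int_0^1\sigma_t\,d\mathsf B_t$, where $\mathsf B$ is a Brownian motion independent of $X$ and $\|\sigma_t\|\le1$. Put $\Gamma:=2I-\int_0^1\sigma_t\sigma_t^\top dt$. Given $X$, the vector $G-X+\Gamma^{1/2}\zeta$ is the terminal value of a continuous martingale with total quadratic variation $2I$. The exponential martingale shows that its characteristic function is that of $\mathcal N(0,2I)$. ∎

**Lemma 11.** *If $F$ has $\psi_1$-norm at most $a$ under $\nu$, and $\kappa:=\mathrm{KL}(\nu'\|\nu)$, then $|\mathbb E_{\nu'}F-\mathbb E_\nu F|\le Ca(\kappa^{1/2}+\kappa)$.*

*Proof.* For $|x|\le1/(Ca)$, the variational formula for relative entropy gives
$$x(\mathbb E_{\nu'}F-\mathbb E_\nu F)\le\kappa+\log\mathbb E_\nu e^{x(F-\mathbb E_\nu F)}\le\kappa+Cx^2a^2.$$
Now optimise over $x$. ∎

**Lemma 12.** *Let $y=\alpha+G+\Gamma^{1/2}\zeta$, where $\|\alpha\|\le a$, $G\sim\mathcal N(0,vI)$ is independent of $\alpha$, $0\preceq\Gamma\preceq2vI$, and $\zeta\sim\mathcal N(0,I)$ is independent of $(\alpha,G,\Gamma)$. Let $0\le f\le1$ and $R\succeq(\rho+3v)I$. Then $\|\nabla f_R\|\le\rho^{-1/2}$, and*
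$$F:=f_{R-vI-\Gamma}(x+y)-f_R(x)-\nabla f_R(x)^\top y$$
*satisfies $|\mathbb EF|\le a^2/\rho$ and $\|F\|_{\psi_1}\le C(v+a^2)/\rho$.*

*Proof.* For any $R'\succeq\rho I$, Bessel's inequality for Hermite polynomials of degrees one and two gives $\|\nabla f_{R'}\|\le\rho^{-1/2}$ and $\|\nabla^2f_{R'}\|_F\le2^{1/2}/\rho$.

Next, any smooth $g$ with $\|\nabla^2g\|_F\le\eta$ satisfies
$$\bigl\|\,\|\nabla g(\xi)-\mathbb E\nabla g(\xi)\|\,\bigr\|_{\psi_2}\le C\eta,\qquad\bigl\|g(\xi)-\mathbb Eg(\xi)-\xi^\top\mathbb E\nabla g(\xi)\bigr\|_{\psi_1}\le C\eta.\tag{15}$$
The first bound follows from the Gaussian Poincaré and concentration inequalities. The second follows from the first and the Gaussian moment inequality $\|\phi-\mathbb E\phi\|_{L^k}\le Ck^{1/2}\|\nabla\phi\|_{L^k}$.

Put $R':=R-vI$, $x':=x+\alpha$ and $z:=x'+G$. Then $F$ is the sum of the five terms
$$\begin{aligned}
&f_{R'-\Gamma}(z+\Gamma^{1/2}\zeta)-f_{R'}(z)-\nabla f_{R'}(z)^\top\Gamma^{1/2}\zeta,\\
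&f_{R'}(z)-f_R(x')-\nabla f_R(x')^\top G,\\
&\{\nabla f_{R'}(z)-\nabla f_R(x')\}^\top\Gamma^{1/2}\zeta,\\
&\{\nabla f_R(x')-\nabla f_R(x)\}^\top(G+\Gamma^{1/2}\zeta),\\
&f_R(x')-f_R(x)-\nabla f_R(x)^\top\alpha.
\end{aligned}$$
The first four are centred. By (15), applied conditionally, the first three have $\psi_1$-norm at most $Cv/\rho$. The fourth has $\psi_1$-norm at most $Cav^{1/2}/\rho$, and the fifth is bounded by $a^2/\rho$. ∎
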